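\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Facility Reallocation Beyond the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the facility reallocation problem, one facility serves $n$ moving agents and pays at every stage for its own movement and for its distances to the agents. On the line, de Keijzer and Wojtczak showed that the optimal competitive ratio is $(n+2)/(n+1)$ for odd $n$ and $1$ for even $n$, and that one stage of look-ahead suffices for optimality. We determine how far these results extend.
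We construct a deterministic online mechanism with ratio at most $(n+2)/(n+1)$ in Euclidean space of every dimension, which is optimal for every odd $n$.
The other two results fail in every dimension $d\ge2$. For even $n$ the optimal ratio is $1+1/(n+\sqrt{2n}+O(1))$, and for $n\ge2$ and mechanisms that see $k$ stages at a time it is $1+\Theta(1/(nk))$.
Finally, for $n\ge 2$, the supremum of the optimal randomised ratio over all finite metric spaces is exactly $1+2/(nk)$.
\end{abstract}

\section{Introduction}
The Weber problem asks for a point that minimises the total distance to $n$ given agents. If the agents move over time and the facility may follow them at a price, one obtains the \emph{facility reallocation problem} of de Keijzer and Wojtczak \cite{dKW}. They solved its online version on the real line and proposed higher dimensions, starting with the plane, as a direction for further study. The extension is natural: a relay that serves a group of mobile users is rarely confined to a street.

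The solution on the line has three notable features. For an odd number of agents, the best competitive ratio is exactly $(n+2)/(n+1)$. For an even number, an online mechanism can match the offline optimum. For any number, the optimum can be matched by looking one stage ahead. All three are proved by ordering the agents and following an interval of medians, and these arguments have no evident counterpart in the plane.

We show that the first feature survives unchanged in every dimension, while the other two are lost in the plane. In general metric spaces all three are lost. The table gives the optimal competitive ratio minus one. A \emph{window} of $k$ means that the current stage and the next $k-1$ stages are visible.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & Line \cite{dKW} & $\R^d$, $d\ge2$ & Finite metrics\\ \hline
Online, odd $n$ & $1/(n+1)$ & $1/(n+1)$ & $2/n$\\
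Online, even $n$ & $0$ & $1/(n+\sqrt{2n}+O(1))$ & $2/n$\\
Window $k\ge2$ & $0$ & $\Theta(1/(nk))$ & $2/(nk)$
\end{tabular}
\end{center}

The last row and the last column assume $n\ge2$, and the last column is a supremum over spaces. All lower bounds hold for randomised mechanisms. All upper bounds are deterministic, except for the one at the bottom right.

\paragraph{Outline of this paper.}
Section \ref{sec:bal} introduces \emph{balanced points}, which replace the midpoint of the median interval. In Section \ref{sec:online} we use them to prove our main result, the ratio $(n+2)/(n+1)$ in $\R^d$. The mechanism is defined through a fixed point, and we make no claim about its running time. In Section \ref{sec:even} we prove the planar lower bound for even $n$ and match it, up to the $O(1)$ term, with a memoryless rule that solves one convex program per stage. Section \ref{sec:look} treats look-ahead, and Section \ref{sec:metric} treats general metric spaces. Throughout, agents report their true locations.

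\subsection{Related Work}
The closest work is \cite{dKW}, from which we take the model and the lower bound for odd $n$. Later work on reallocation has mainly concerned $K\ge2$ facilities. Fotakis et al.\ \cite{Fot} solve the offline problem on the line and give a constant-competitive algorithm for $K=2$. Coester, Huang and Mitzenmacher \cite{CHM} obtain a randomised $O(K)$-competitive algorithm in metric spaces. Related models have transient agents on the line \cite{Wang} or a speed-limited server in Euclidean space \cite{FM}.

Our problem is a special case of convex function chasing, for which $O(d)$-competitive algorithms are known \cite{AGGT,Sel}. The best earlier guarantee for large $n$ that we know beyond the line follows from Lin, Goel and Wierman \cite{LGW}. A sum of $n$ distances satisfies their growth condition with parameter $n/4$. This yields the ratio $1+4/n$ online and $1+O(1/k)$ with a window of $k$.

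We borrow several techniques. Work functions are a standard tool in online computation (see, e.g., \cite{KP}). Optimising over blocks of stages and averaging over the offset of the blocks comes from \cite{LLWA,LGW}; what is new in our use of it is the choice of the point where a block ends. Repeating a stage to neutralise look-ahead is also a known device, used for instance in \cite{LGW}.

\section{Preliminaries}
An instance in a metric space $(\mathcal X,\rho)$ consists of a starting location $y^0$ and of agent locations $x^t=(x^t_1,\dots,x^t_n)$ for each Stage $t\in[T]=\{1,\dots,T\}$. Let $f_t(u)=\sum_{i}\rho(u,x_i^t)$. A \emph{solution} $y=(y^1,\dots,y^T)$ has cost
\[
C(y)=\sum_{t=1}^T C^t(y),\qquad C^t(y)=\rho(y^{t-1},y^t)+f_t(y^t).
\]
We write $\tilde y$ for an optimal solution, with $\tilde y^0=y^0$. Our spaces are either finite or equal to $\R^d$ with the Euclidean norm $|\cdot|$. Summing the triangle inequality over the agents gives
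\begin{equation}\label{eq:tri}
n\,\rho(u,v)\le f_t(u)+f_t(v).
\end{equation}

A \emph{mechanism} maps instances to solutions. It has \emph{window} $k$ if $y^t$ does not depend on the agent locations after Stage $t+k-1$, and it is \emph{online} if $k=1$. Its \emph{competitive ratio} is the least $c$ such that its expected cost is at most $c\,C(\tilde y)$ on every instance. Let $R_{\mathcal X}(n,k)$ be the infimum of this ratio over randomised mechanisms with window $k$ for $n$ agents. We write $R_d(n,k)$ when $\mathcal X=\R^d$.

For lower bounds we use random instances. If every deterministic mechanism has expected cost at least $a$, and the expected optimal cost is at most $b$, then $R_{\mathcal X}(n,k)\ge a/b$.

We rely on two classical results. By \emph{Kakutani's theorem} \cite{Kak}, a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. By the \emph{theorem of the alternative} \cite[Theorem 21.1]{Roc}, if the maximum of finitely many convex functions $\R^d\to\R$ is nonnegative everywhere, then so is some convex combination of them.

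\section{Balanced Points}\label{sec:bal}
A median minimises the current cost, but it may be far from another point that is almost as good. The centroid does not have this defect, but it may be expensive. We use the following compromise.

\begin{definition}
Let $p_1,\dots,p_m\in\R^d$ have centroid $\bar p$, let $B(u)=\frac1m\sum_i|u-p_i|$, and let $g:\R^d\to\R$ be convex. Let $\Pi(y)$ be the unique minimiser of
\[
u\mapsto \tfrac12|u-\bar p|^2+B(y)\,g(u).
\]
The point $y$ is \emph{balanced} for $p_1,\dots,p_m$ and $g$ if $\Pi(y)=y$. Equivalently, $\bar p-y=B(y)s$ for some subgradient $s$ of $g$ at $y$.
\end{definition}

The map $\Pi$ is continuous and satisfies $g(\Pi(y))\le g(\bar p)$. By Kakutani's theorem, a balanced point therefore exists whenever $g$ has bounded sublevel sets.

When comparing a balanced point $y$ with a point $u\neq y$, we may \emph{normalise} so that $y=0$ and $|u|=1$. To do so, we translate and then divide all lengths and all values of $g$ by $|u-y|$. This preserves balance and Lipschitz constants.

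\begin{lemma}\label{lem:bal}
Let $y=0$ be balanced and let $|u|=1$. Put $r_i=|p_i|$, $\tau_i=|u-p_i|-r_i\in[-1,1]$, $P=\sum_i\tau_i$ and $\Delta=g(u)-g(0)$. Put
\[
Q_i=(1-\tau_i)\Big(r_i-\frac{1-\tau_i}{2}\Big),\qquad D_i=\frac{1-\tau_i^2}{2r_i},
\]
with $D_i=0$ if $r_i=0$. If $J\subseteq[m]$ is such that $g-\sum_{i\in J}|\cdot-p_i|$ is convex, then
\begin{equation}\label{eq:bal}
(1+\Delta)B(u)\ \ge\ 1+\frac{P\Delta}{m}+\sum_{i\in J}\Big(\frac{Q_i}{m}+B(0)D_i\Big).
\end{equation}
The $i$th term of the sum is at least $(1-\tau_i)|u-p_i|/m\ge0$.
\end{lemma}
\begin{proof}
Expanding $|u-p_i|^2=(r_i+\tau_i)^2$ gives $\ip{p_i}{u}=(1-\tau_i^2)/2-r_i\tau_i$. It follows that $Q_i=|u-p_i|-\ip{u-p_i}{u}\ge0$. For $r_i>0$ it also follows that $D_i=\tau_i+\ip{p_i}{u}/r_i$, which is the amount by which $|\cdot-p_i|$ exceeds, at $u$, its tangent at $0$.

Write $\bar p=B(0)s$ with $s$ a subgradient of $g$ at $0$. The sum rule for subgradients gives $\Delta\ge\ip su+\sum_{i\in J}D_i$. Hence
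\[
\frac1m\sum_{i=1}^mQ_i=B(u)-1+B(0)\ip su\le B(u)-1+B(0)\Delta-B(0)\sum_{i\in J}D_i.
\]
Substituting $B(0)\Delta=B(u)\Delta-P\Delta/m$ yields (\ref{eq:bal}). The last claim holds because $B(0)\ge r_i/m$ and $Q_i+r_iD_i=(1-\tau_i)|u-p_i|$.
\end{proof}

\section{The Online Setting}\label{sec:online}
From now on let $N=n+1$ and $\eps=1/N$. We first recall the lower bound of \cite{dKW}, which is valid in every dimension.

\begin{example}\label{ex:odd}
Let $n$ be odd, $y^0=0$ and $|p|=1$. In Stage 1, $(n-1)/2$ agents are at $0$ and the others are at $p$. In Stage 2, a fair coin decides whether all agents are at $0$ or all are at $p$. Either instance has a solution of cost $N/2$. An online mechanism pays $\frac N2(|y^1|+|y^1-p|)\ge N/2$ in Stage 1 and at least $1/2$ in expectation in Stage 2. Thus $R_d(n,1)\ge(n+2)/(n+1)$. \qed
\end{example}

We now construct a mechanism with ratio $c=1+\eps=(n+2)/(n+1)$. Roughly, Lemma \ref{lem:bal} lets us charge the error of a stage to the average of $m$ distances. To reach the ratio $c$ we need $m=n+1$, so we need one more point than there are agents. The mechanism obtains it from credit saved in earlier stages. The location of this point depends on the direction in which the facility moves next.

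Let $A_t=\sum_{s\le t}C^s(y)$ be the cost of the mechanism up to Stage $t$. Define the \emph{work functions}
\[
w_0(u)=|u-y^0|,\qquad w_t(u)=\min_v\big(w_{t-1}(v)+f_t(v)+|u-v|\big),
\]
so that $\min_u w_T(u)=C(\tilde y)$. Let $U$ be the closed unit ball, and let $K_t$ be the convex hull of $y^0$ and the agent locations up to Stage $t$. For $e\in U$ put
\[
h_e(v)=\eps|v|+\eps^2\big(|v|-\ip ev\big)\ge0.
\]
A point $z\in K_t$ is an \emph{anchor} for $e$ after Stage $t$ if
\begin{equation}\label{eq:anchor}
c\,w_t(u)\ \ge\ A_t+\ip{e}{u-y^t}+h_e(u-z)\qquad\text{for all }u\in\R^d.
\end{equation}
The right-hand side is Lipschitz in $u$ with constant $(1-\eps^2)+(\eps+\eps^2)=c$.

Fix a Stage $t$, a vector $e\in U$ and a point $z$. Write $f=f_t$ and $x_i=x_i^t$, and put
\[
q(u)=|u-z|-\ip e{u-z},\qquad g(u)=f(u)+\ip e{u-z}+\tfrac{\eps^2}{2}q(u).
\]
For $n\ge3$, a \emph{response} to $(e,z)$ is a point that is balanced for the $N$ points $z,x_1,\dots,x_n$ and the function $g$. For $n=1$, the response is the point $\frac34x_1+\frac14z-\frac14|x_1-z|e$.

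\begin{definition}
Mechanism $A$ acts as follows at Stage $t$. If $n=2$, it chooses $y^t$ to minimise $C^t$. If $n\ne2$, it chooses $y^t$, together with $e\in U$ and a point $z$, such that
\begin{itemize}
\item $\ip{e}{y^t-y^{t-1}}=|y^t-y^{t-1}|$;
\item $z$ is an anchor for $e$ after Stage $t-1$;
\item $y^t$ is a response to $(e,z)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
For all $n,d\ge1$, Mechanism $A$ is a well-defined deterministic online mechanism in $\R^d$ with competitive ratio at most $(n+2)/(n+1)$. Hence $R_d(n,1)=(n+2)/(n+1)$ for every odd $n$ and every $d$.
\end{theorem}

The main task is to show that a response creates new anchors. For a response $y$ to $(e,z)$, define
\[
H(u)=c f(u)-f(y)+\ip e{u-y}+h_e(u-z).
\]
We first show that $H(u)$ covers the distance from $y$ to $u$, with a surplus when $u$ is away from the agents. Recall that here $B(u)=\eps(f(u)+|u-z|)$.

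\begin{proposition}\label{prop:surplus}
Let $n\ge3$, $\mu=\eps+2\eps^2$ and $\delta(u)=\min\{B(u),\min_{i\in[n]}|u-x_i|\}$. Then $H(u)\ge|u-y|+\mu\,\delta(u)$ for all $u$.
\end{proposition}
\begin{proof}
By the definitions,
\[
H(u)=g(u)-g(y)+B(u)+\tfrac{\eps^2}2\big(q(u)+q(y)\big).
\]
Since $q\ge0$ and $\mu\le3/8$, the claim holds at $u=y$. Otherwise normalise to $y=0$ and $|u|=1$, and use the notation of Lemma \ref{lem:bal}. Write $\delta=\delta(u)$ and $\kappa=q(u)-q(0)$, so that $|\kappa|\le2$. As $g=NB-(1-\eps^2/2)q$, we have
\[
P=\Delta+(1-\eps^2/2)\kappa .
\]
Let $L=n-(f(u)-f(0))\ge0$, which is the sum of $1-\tau_i$ over the agents. Lemma \ref{lem:bal}, with $J$ the set of agents, gives
\begin{equation}\label{eq:a}
(1+\Delta)B(u)\ge1+\eps P\Delta+\eps\delta L.
\end{equation}
Since $P\Delta\ge\Delta^2-2|\Delta|\ge-1$, this implies $1+\Delta>0$. Both $g-f$ and $NB-f$ are 1-Lipschitz, so with $b=\min\{\Delta,P\}$ we have $L\ge n-1-b\ge2-b$.

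Next, we claim that
\[
S:=\Delta^2+\eps P\Delta+\tfrac{\eps^2}2|\kappa|(1+\Delta)\ \ge\ 0 .
\]
Substituting for $P$, and using $2+\eps-\eps^2=c(2-\eps)$, gives
\[
S\ge c\Delta^2+\tfrac{|\kappa|}{2}\big(\eps^2-\eps c(2-\eps)|\Delta|\big).
\]
This bound is affine in $|\kappa|\in[0,2]$ and nonnegative at $|\kappa|=0$. At $|\kappa|=2$ it is a quadratic in $|\Delta|$ with positive leading coefficient and discriminant $c\eps^4(\eps-3)<0$. This proves $S\geq0$.

Suppose now that the proposition fails at $u$. As $q(u)+q(0)\ge|\kappa|$, we get
\begin{equation}\label{eq:b}
B(u)+\tfrac{\eps^2}2|\kappa|<1-\Delta+\mu\delta .
\end{equation}
With $\delta\le B(u)$ and $\mu\le3/8$, this gives $\delta<\frac85(1-\Delta)$. Multiplying (\ref{eq:b}) by $1+\Delta$ and applying (\ref{eq:a}) gives
\[
NS<\delta\big((1+2\eps)(1+\Delta)-L\big)\le\delta\omega,\qquad\text{where }\omega=b+\tfrac32\Delta-\tfrac12 .
\]
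Since $S\ge0$, we have $0<\omega\le(5\Delta-1)/2$, and in particular $\Delta>0$. Therefore
\[
NS\ge4\Delta^2+b\Delta=\tfrac52\Delta^2+\tfrac12\Delta+\omega\Delta.
\]
Combining the last two displays with the bound on $\delta$, we obtain
\[
0<\tfrac52\Delta^2+\tfrac12\Delta<\omega\,\frac{8-13\Delta}{5}\le\frac{(5\Delta-1)(8-13\Delta)}{10}.
\]
Thus $90\Delta^2-48\Delta+8<0$. This is impossible, because $48^2<4\cdot90\cdot8$.
\end{proof}

For a fixed direction, the surplus can be concentrated at a single point.

\begin{proposition}\label{prop:anchor}
Let $n\neq2$. For every $e'\in U$ there is a point $z'$ in the convex hull of $z,x_1,\dots,x_n$ such that $H(u)\ge\ip{e'}{u-y}+h_{e'}(u-z')$ for all $u$.
\end{proposition}
\begin{proof}
Suppose first that $n\ge3$. Let $\phi_0=B$ and $\phi_i=|\cdot-x_i|$ for $i\in[n]$. Up to an affine function, $H$ equals $cf+(\eps+\eps^2)|\cdot-z|$. As $\mu\le1$, each of the functions
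\[
F_i(u)=H(u)-\ip{e'}{u-y}-\mu\phi_i(u),\qquad i=0,\dots,n,
\]
is convex. Their maximum is nonnegative by Proposition \ref{prop:surplus}, so some convex combination $\sum_i\beta_iF_i$ is nonnegative. The function $\sum_i\beta_i\phi_i(u)$ is a weighted average of the distances from $u$ to $z,x_1,\dots,x_n$. It is therefore at least $|u-z'|$, where $z'$ is the same weighted average of these points. The claim follows from $h_{e'}(v)\le\mu|v|$.

Now let $n=1$, so that $c=\frac32$ and $h_e(v)=\frac34|v|-\frac14\ip ev$. Translate so that $z=0$, and write $x=x_1$. If $x=0$, then $y=0$ and $H(u)\ge\frac32|u|$, so $z'=0$ works. Otherwise scale so that $|x|=1$, which gives $y=(3x-e)/4$.

Put $a=e'-e$. Let $\beta$ be the largest number in $[0,1]$ with $|a-\beta x|\le2-\beta$. This condition holds at $\beta=0$ and is equivalent to
\[
\beta(2-\ip ax)\le2-|a|^2/2.
\]
Either $\beta=1$ or the condition is tight. Since $3-\ip{e'}x\ge\max\{2,\,2-\ip ax\}$, in both cases
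\begin{equation}\label{eq:beta}
\beta(3-\ip{e'}x)\ge2-|a|^2/2 .
\end{equation}
Take $z'=\beta x$. Then $|u-z'|\le(1-\beta)|u|+\beta|u-x|$, and so
\begin{align*}
&4\big(H(u)-\ip{e'}{u-y}-h_{e'}(u-z')\big)\\
&\qquad\ge3\big((2-\beta)|u-x|+\beta|u|-\ip a{u-x}\big)-\beta\ip{e'}x-\ip ae-|x+e|\\
&\qquad\ge\beta(3-\ip{e'}x)-\ip ae-|x+e|\\
&\qquad\ge2-\tfrac12|e'|^2+\tfrac12|e|^2-|x+e|\ \ge\ \tfrac12(1-|e|)^2\ \ge\ 0 .
\end{align*}
The second inequality uses $(2-\beta)|u-x|\ge\ip{a-\beta x}{u-x}$ and $|u|\ge\ip xu$. The third uses (\ref{eq:beta}).
\end{proof}

For two agents no anchors are needed.

\begin{proposition}\label{prop:two}
Let $y$ minimise $G(u)=\sum_{i=1}^3|u-p_i|$, and let $\gamma=\sqrt{3/2}$. Then $G(y)+\gamma|u-y|\le\gamma\,G(u)$ for all $u$.
\end{proposition}
\begin{proof}
We may assume $y=0$ and $|u|=1$. Let $r_i=|p_i|$. Suppose that one of the points is $0$, say $p_3$. Optimality of $y$ gives $\ip{p_1}{p_2}\le-r_1r_2/2$, so $|p_1-p_2|^2\ge\frac34(r_1+r_2)^2$. Then $\gamma G(u)\ge\gamma+\gamma|p_1-p_2|\ge\gamma+G(0)$.

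Otherwise the unit vectors $p_i/r_i$ sum to zero, so they are coplanar and at mutual angles of $120^\circ$. Let $\theta_i\in[0,\pi]$ be their angles with $u$. Then $\sum_i\cos\theta_i=0$ and $\sum_i\cos^2\theta_i\le3/2$. Their components orthogonal to $u$ also sum to zero, so each $\sin\theta_i$ is at most the sum of the other two. Hence $(\sum_i\sin\theta_i)^2\ge2\sum_i\sin^2\theta_i\ge3$. By Cauchy--Schwarz,
\[
\gamma|u-p_i|=\gamma\sqrt{(r_i-\cos\theta_i)^2+\sin^2\theta_i}\ \ge\ r_i-\cos\theta_i+\frac{\sin\theta_i}{\sqrt2}.
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n=2$, apply Proposition \ref{prop:two} to the points $y^{t-1},x_1^t,x_2^t$ and $u=\tilde y^t$. This gives
\[
C^t(y)+\gamma|y^t-\tilde y^t|\le\gamma\big(C^t(\tilde y)+|y^{t-1}-\tilde y^{t-1}|\big).
\]
Summing over $t$ shows that the ratio is at most $\gamma<4/3$.

Let $n\ne2$. We show by induction that after each stage every $e\in U$ has an anchor. For $t=0$, the point $y^0$ is an anchor for every $e$. Assume that the claim holds after Stage $t-1$.

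We first check that the mechanism can make its choice. Let $Z(e)$ be the set of anchors for $e$ after Stage $t-1$, and let
\[
E(y)=\{e\in U:\ip e{y-y^{t-1}}=|y-y^{t-1}|\}.
\]
Both correspondences have closed graphs and nonempty convex values; for $Z$ this uses the convexity of $h_e$. For $n\ge3$, let $\Pi(y,e,z)$ be the map of Section \ref{sec:bal} whose fixed points in $y$ are the responses to $(e,z)$. For $n=1$, let it be the response itself.

As $e$ ranges over $U$ and $z$ over $K_{t-1}$, the values of $\Pi$ stay in a fixed closed ball $Y$. This is clear for $n=1$. For $n\ge3$ it follows from $g(\Pi)\le g(\bar p)$ and $|g(u)-f(u)|\le|u-z|$. Moreover, $\Pi$ is continuous: for $n\geq3$ it is the unique minimiser over $Y$ of a jointly continuous function. Kakutani's theorem, applied on $Y\times U\times K_{t-1}$ to
\[
(y,e,z)\mapsto\{\Pi(y,e,z)\}\times E(y)\times Z(e),
\]
yields a triple $(y^t,e,z)$ as required.

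For any such triple, (\ref{eq:anchor}) gives, for all $v$,
\begin{align*}
c\big(w_{t-1}(v)+f_t(v)\big)&\ge A_{t-1}+|y^t-y^{t-1}|+\ip e{v-y^t}+h_e(v-z)+cf_t(v)\\
&=A_t+H(v).
\end{align*}
Let $e'\in U$ and take $z'\in K_t$ from Proposition \ref{prop:anchor}. The function $\psi(v)=A_t+\ip{e'}{v-y^t}+h_{e'}(v-z')$ is $c$-Lipschitz and at most $A_t+H(v)$. Therefore
\[
c\,w_t(u)\ge\min_v\big(\psi(v)+c|u-v|\big)=\psi(u),
\]
so $z'$ is an anchor for $e'$ after Stage $t$. This completes the induction.

Finally, (\ref{eq:anchor}) with $t=T$ and $e=0$ gives $C(y)=A_T\le c\min_uw_T(u)=c\,C(\tilde y)$. Example \ref{ex:odd} gives the matching lower bound for odd $n$.
\end{proof}

\section{An Even Number of Agents}\label{sec:even}
On the line, the previous location of the facility breaks the tie between two equal groups of agents. In the plane, the facility can approach both groups from the side, and the tie remains. We state the resulting example for a general window, as we need it again in the next section.

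Let $d\ge2$. Points given by two coordinates have all other coordinates zero. Put $p_\sigma=(\sigma,0)$ for $\sigma=\pm1$, and let $(\xi_t,\eta_t)$ be the first two coordinates of $y^t$. We use the elementary bounds
\begin{equation}\label{eq:elem}
\frac{|y^t-p_1|+|y^t-p_{-1}|}{2}\ge\sqrt{1+\eta_t^2},\qquad a\sqrt{1+\eta^2}-b\eta\ge\sqrt{a^2-b^2}\ge a-\frac{b^2}a ,
\end{equation}
where $a>|b|$.

\begin{example}\label{ex:even}
Let $n$ be even, $h=\sqrt{nk/2}$ and $y^0=(0,h)$. In Stages $1,\dots,k$, half of the agents are at $p_1$ and half are at $p_{-1}$. In Stage $k+1$, all are at $p_\sigma$, for a uniformly random sign $\sigma$. Moving to $p_\sigma$ at once costs $nk+\sqrt{h^2+1}\le nk+h+1/(2h)$.

A mechanism with window $k$ chooses $y^1$ independently of $\sigma$. Its later movement and its service cost in Stage $k+1$ add up to at least $|y^1-p_\sigma|$. By (\ref{eq:elem}), its expected cost is at least
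\[
h-\eta_1+N\sqrt{1+\eta_1^2}+n(k-1)\ \ge\ nk+h+1-1/N .
\]
Therefore
\begin{equation}\label{eq:evenlb}
R_d(n,k)\ \ge\ 1+\frac{1-1/N-1/(2h)}{nk+h+1/(2h)}\ \ge\ 1+\frac1{12nk},
\end{equation}
where the last step uses $N\ge3$ and $1\le h\le nk/2$. \qed
\end{example}

A simple rule matches this bound to second order when $k=1$.

\begin{definition}
At Stage $t$, let $p_1,\dots,p_N$ be the points $x_1^t,\dots,x_n^t,y^{t-1}$. Mechanism $A'$ places the facility at the minimiser of
\[
\sum_{i=1}^N|u-p_i|^2+\Big(\sum_{i=1}^N|u-p_i|\Big)^2 .
\]
\end{definition}

\begin{theorem}\label{thm:even}
For every even $n$ and every $d\ge2$ it holds that $R_d(n,1)>1$. As the even number $n$ grows, uniformly in $d\ge2$,
\[
R_d(n,1)=1+\frac1{n+\sqrt{2n}+O(1)},
\]
and the competitive ratio of Mechanism $A'$ satisfies the same estimate.
\end{theorem}
\begin{proof}
The lower bounds follow from (\ref{eq:evenlb}). For $k=1$, the reciprocal of the first fraction there is $n+h+n/(2h)+O(1)=n+\sqrt{2n}+O(1)$.

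For the upper bound let $n\ge18$, so that $\alpha=\sqrt{2\eps}$ satisfies $\alpha\ge6\eps$. Let $M=N(1+\alpha-6\eps)=N+\sqrt{2N}-6$. Fix a stage and put $g(u)=\sum_i|u-p_i|=NB(u)$. The optimality condition for the point $y$ chosen by $A'$ reads $2N(y-\bar p)+2g(y)s=0$ for a subgradient $s$ of $g$ at $y$. Hence $y$ is balanced. We claim that
\begin{equation}\label{eq:evenstep}
g(y)+|u-y|\le(1+1/M)\,g(u)\qquad\text{for all }u.
\end{equation}

After normalising, the claim reads $B(u)\ge(1-\Delta)(1+\alpha-6\eps)$. Apply Lemma \ref{lem:bal} with $J=[N]$, noting that $P=\Delta$. It gives $(1+\Delta)B(u)\ge1$, so $\Delta>-1$. The claim is trivial if $\Delta\ge1$, so let $|\Delta|<1$. Then $B(u)\ge1-|\Delta|$, so $B(0)=B(u)-\eps\Delta\ge1-2|\Delta|$, and thus $\sqrt{B(0)}\ge1-2|\Delta|$.

If $|\tau_i|<1$, then $r_i>0$, and the $i$th term of the sum in (\ref{eq:bal}) is at least
\[
(1-|\tau_i|)\Big(\eps(r_i-1)+\frac{B(0)}{2r_i}\Big)\ge(1-|\tau_i|)\big(\alpha\sqrt{B(0)}-\eps\big).
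\]
As all terms are nonnegative, each is at least $(1-|\tau_i|)\max\{0,\alpha\sqrt{B(0)}-\eps\}$.

We now use parity. Rounding each $\tau_i$ to a nearest point of $\{-1,1\}$ turns their sum $\Delta$ into an odd integer, because $N$ is odd. Hence $\sum_i(1-|\tau_i|)\ge1-|\Delta|$, and
\begin{align*}
(1+\Delta)B(u)&\ge1+(1-|\Delta|)\big(\alpha(1-2|\Delta|)-\eps\big)\ \ge\ 1+\alpha-3\alpha|\Delta|-\eps\\
&\ge1-\Delta^2+\alpha-6\eps\ \ge\ (1-\Delta^2)(1+\alpha-6\eps),
\end{align*}
where we used $3\alpha|\Delta|\le\Delta^2+\frac92\eps$. This proves (\ref{eq:evenstep}).

Let $\ell_t=|y^t-\tilde y^t|$. Taking $u=\tilde y^t$ gives $C^t(y)+\ell_t\le(1+1/M)(C^t(\tilde y)+\ell_{t-1})$. Summing over $t$ and applying (\ref{eq:tri}), we find
\[
C(y)\le\Big(1+\frac1M\Big)C(\tilde y)+\frac1M\sum_t\ell_t\le\Big(1+\frac1M\Big)C(\tilde y)+\frac{C(y)+C(\tilde y)}{Mn}.
\]
So the ratio is at most $1+(n+2)/(Mn-1)$, and $(Mn-1)/(n+2)=n+\sqrt{2n}+O(1)$.
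\end{proof}

\section{Look-ahead}\label{sec:look}
On the line, $R_1(n,2)=1$ for all $n$ \cite{dKW}. Example \ref{ex:even} shows that no finite window achieves this in the plane when $n$ is even. For odd $n$, we must keep the remaining agent from breaking the tie.

\begin{example}\label{ex:oddlook}
Let $n\ge3$ be odd and $d\ge2$, and let $p_{\pm1}=(\pm1,0)$ again. In Stages $1,\dots,k$, there are $(n-1)/2$ agents at each of $p_1$ and $p_{-1}$. In Stage $k+1$, all agents are at $p_\sigma$, for a uniformly random sign $\sigma$. We place Agent $n$ during the first $k$ stages in two different ways.

(a) Let Agent $n$ stay at $y^0=(0,h)$, where $h=\sqrt n$. The optimal cost is at most $(k+1)(h+\frac1{2h})+k(n-1)$. As in Example \ref{ex:even}, a mechanism with window $k$ pays in expectation at least
\[
\min_\eta\Big(2(h-\eta)+n\sqrt{1+\eta^2}\Big)+(k-1)\min_\eta\Big(h-\eta+(n-1)\sqrt{1+\eta^2}\Big).
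\]
By (\ref{eq:elem}), this is at least $(k+1)h+k(n-1)+1-O(k/n)$. For fixed $k$ and growing $n$, we get $R_d(n,k)\ge1+(1-o(1))/(nk)$.

(b) Let $y^0=-5(\frac12,\frac{\sqrt3}2)$, and let Agent $n$ be at $p_1$ in odd stages and at $p_{-1}$ in even stages. Moving to $p_\sigma$ at once has expected cost at most $nk+\sqrt{26}<nk+5.1$. Any solution pays at least $5+\frac12\xi_1+\frac{\sqrt3}2\eta_1$ for its first move, at least $1+(-1)^t\xi_t$ for Agent $n$ in Stage $t\le k$, and at least $|\sigma-\xi_k|$ in Stage $k+1$. With $\xi_{k+1}$ redefined as $\sigma$, its cost is thus at least
\begin{align*}
nk+5&+\Big[\tfrac{\sqrt3}2\eta_1+(n-1)\Big(\sqrt{1+\eta_1^2}-1\Big)\Big]\\
&+\Big[\tfrac12\xi_1+\sum_{t=1}^k(-1)^t\xi_t\Big]+\sum_{t=1}^k|\xi_{t+1}-\xi_t|.
\end{align*}
By (\ref{eq:elem}) and $n-1\ge2$, the first bracket is at least $\sqrt{13}/2-2>-0.2$. The second equals $\frac12(-1)^k\sigma-\frac12\sum_{t=1}^k(-1)^t(\xi_{t+1}-\xi_t)$. The cost is therefore at least
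\[
nk+4.8+\tfrac12(-1)^k\sigma+\tfrac12|\sigma-\xi_1|.
\]
With window $k$, the value $\xi_1$ is independent of $\sigma$, so the expectation is at least $nk+5.3$. Hence $R_d(n,k)\ge1+0.2/(nk+5.1)\ge1+1/(14nk)$. \qed
\end{example}

Our upper bounds use the block scheme of \cite{LLWA,LGW} in the following form.

\begin{lemma}\label{lem:block}
Let $\gamma\geq 0$. Suppose that for every sum $f$ of $n$ distance functions and every nonnegative 1-Lipschitz function $W$ (convex, if the space is $\R^d$), the function $G=W+f$ admits a point $y$ with
\begin{equation}\label{eq:block}
G(y)+\rho(y,u)\le G(u)+\gamma f(u)\qquad\text{for all }u .
\end{equation}
Then some mechanism with window $k$ has competitive ratio at most $1+\gamma/k$. It can be taken deterministic if $k=1$ or if the space is $\R^d$.
\end{lemma}
\begin{proof}
Choose $j\in[k]$ uniformly, and cut the stages into blocks after every Stage $t\equiv j\pmod k$. A block $\{s+1,\dots,t\}$ is fully visible at its first stage. Let $G(u)$ be the least cost of serving it from $y^s$ with final location $u$. Then $G=W+f_t$, where $W$ is nonnegative and 1-Lipschitz. In $\R^d$ it is also convex, as a partial minimum of a convex function.

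If $t\equiv j\pmod k$, follow a cheapest path to the point $y^t$ given by (\ref{eq:block}). Taking $u=\tilde y^t$ gives
\[
\sum_{r=s+1}^tC^r(y)+\rho(y^t,\tilde y^t)\le\rho(y^s,\tilde y^s)+\sum_{r=s+1}^tC^r(\tilde y)+\gamma f_t(\tilde y^t).
\]
If the last block ends at $T\not\equiv j\pmod k$, serve it optimally, at a cost of at most $\rho(y^s,\tilde y^s)+\sum_{r>s}C^r(\tilde y)$. Summing over the blocks gives $C(y)\le C(\tilde y)+\gamma\sum_{t\equiv j}f_t(\tilde y^t)$, whose expectation is at most $(1+\gamma/k)C(\tilde y)$. In $\R^d$, the average of the $k$ solutions meets the same bound, because $C$ is convex.
\end{proof}

\begin{theorem}\label{thm:look}
For all $n\ge2$, $d\ge2$ and $k\ge1$,
\[
1+\frac1{14nk}\ \le\ R_d(n,k)\ \le\ 1+\frac1{(n-1/4)k},
\]
and the upper bound is achieved deterministically. For fixed $k$ and $n\to\infty$, it holds that $R_d(n,k)=1+(1+o(1))/(nk)$.
\end{theorem}
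\begin{proof}
The lower bounds are Examples \ref{ex:even} and \ref{ex:oddlook}. For the upper bound, let $y$ be balanced for the $n$ agents and $g=G$, so that $B=f/n$. Normalise as in Lemma \ref{lem:bal}. As $W$ is 1-Lipschitz, $|P-\Delta|\le1$, and so $P\Delta\ge\Delta^2-|\Delta|\ge-1/4$. The lemma with $J=\emptyset$ gives $(1+\Delta)f(u)\ge n-1/4$. Hence $1+\Delta>0$ and
\[
1-\Delta\le\frac1{1+\Delta}\le\frac{f(u)}{n-1/4}.
\]
This is (\ref{eq:block}) with $\gamma=1/(n-1/4)$.
\end{proof}

\section{General Metric Spaces}\label{sec:metric}
Our last result shows that Theorems \ref{thm:main} and \ref{thm:look} do not extend to all metric spaces. For large $n$, the excess over the optimum doubles.

\begin{theorem}\label{thm:metric}
For all $n\ge2$ and $k\ge1$, the supremum of $R_{\mathcal X}(n,k)$ over finite metric spaces $\mathcal X$ is $1+2/(nk)$. For $k=1$, the upper bound is achieved deterministically.
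\end{theorem}
\begin{proof}
For the upper bound, let $y$ minimise $G+f/n$. By (\ref{eq:tri}),
\[
G(y)+\rho(y,u)\le G(y)+\frac{f(y)+f(u)}n\le G(u)+\frac2nf(u),
\]
so Lemma \ref{lem:block} applies with $\gamma=2/n$.

For the lower bound, take a complete $b$-ary tree of depth $m$, and give each internal node $n$ new points, called its \emph{sites}. Form a bipartite graph on the sites and the leaves by joining each site of a node to all leaves below that node. Let $\mathcal X$ be this graph with its shortest-path metric, and let $y^0$ be a site of the root.

Choose a uniformly random path $v_1,\dots,v_{m+1}$ from the root to a leaf. The instance has $m$ phases of $k$ stages each. In Phase $j$, the agents occupy the $n$ sites of $v_j$. Moving to the leaf $v_{m+1}$ at once costs $1+nkm$.

Consider a deterministic mechanism with window $k$. Its service cost in each stage is at least $n$: it is $2(n-1)\ge n$ at an occupied site, and every other point is at distance at least $1$ from each agent. Let $z_j$ be its location in the first stage of Phase $j$, and let $n+E_j$ be its service cost in that stage.

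Call Phase $j<m$ \emph{lucky} if $z_j$ is a leaf of the subtree rooted at $v_{j+1}$ or a site of a node in that subtree. As $z_j$ depends only on $v_1,\dots,v_j$, this has probability at most $1/b$. Let $\pi$ be $1$ on leaves and $0$ on sites. We always have
\[
\rho(z_j,z_{j+1})+E_{j+1}\ge\pi(z_j)-\pi(z_{j+1}).
\]
If Phase $j$ is not lucky, we can add $2$ to the right-hand side, as the following cases show.
\begin{itemize}
\item If $z_{j+1}$ is a leaf below $v_{j+1}$, then $z_j\ne z_{j+1}$. As the graph is bipartite, $\rho(z_j,z_{j+1})\ge1+\pi(z_j)$.
\item If $z_{j+1}$ is a site of $v_{j+1}$, then $z_j$ is neither equal nor adjacent to it. As the graph is bipartite, $\rho(z_j,z_{j+1})\ge2+\pi(z_j)$.
\item Otherwise, every agent is at distance at least $2$ from $z_{j+1}$, so $E_{j+1}\ge n\ge2$.
\end{itemize}
Summing over $j$, the expected cost is at least $nkm+2(m-1)(1-1/b)-1$. Letting $b$ and $m$ grow proves the theorem.
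\end{proof}

\section{Discussion}
For an odd number of agents, the optimal online ratio in Euclidean space does not depend on the dimension, and the two-stage example on the line remains a worst case. In contrast, the advantage of an even number of agents shrinks in the plane to a term of order $n^{-3/2}$, and for $n\ge2$ no finite look-ahead restores optimality.

Several questions remain open. We have not determined the exact Euclidean ratio for a fixed even $n$, nor whether it depends on $d\ge2$. We also do not know the leading constant in Theorem \ref{thm:look} when $n$ is odd and $k$ is much larger than $n$. Finally, it would be interesting to find an efficient implementation of Mechanism $A$, and to characterise the norms under which the ratio $(n+2)/(n+1)$ is achievable.

\end{document}
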